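\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\est}{\hat{\tau}_{1,OR}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Bias}{Bias}

\title{A short proof of the bias bound for the\\
double-selection outcome regression estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcome regression after double selection of covariates estimates an average
causal effect without inverting a fitted propensity score. A theorem of
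Moosavi, H\"aggstr\"om and de Luna bounds the bias of this estimator under a
balance condition and a product rate condition. In this paper, we obtain the
bound from one deterministic inequality, which holds for every selection rule
and is proved in one line. No conditioning on the selected model and no
projection matrix calculations are needed. The original argument uses two
conditions that are absent from the statement of the theorem: that selection
leaves the noise centred, and that the scaled conditional bias is uniformly
integrable. We weaken the first and keep the second. Counterexamples show that
neither can be deleted, so the theorem is false if read without them. We also
give a sufficient condition for the first when covariates are selected using
the outcomes.
\end{abstract}

\section{Introduction}
When many potential confounders are recorded, a causal effect is usually
estimated after some of them have been discarded in the light of the data. Such
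a step may leave a bias that pointwise asymptotics does not reveal
\citep{leeb2005}. Double selection \citep{belloni2014} guards against this by
retaining predictors of the treatment together with predictors of the outcome.
For heterogeneous effects, similar protection is offered by augmented inverse
probability weighting, provided that the product of the errors in two nuisance
models is small \citep{farrell2015,chernozhukov2018}.

\citet{moosavi2023} studied an estimator in which the treatment model serves
only to select covariates, after which the outcome is regressed on them by
least squares. Their Theorem~1 states that the bias is $o(n^{-v})$ when a
balance term and a product of two approximation errors are both of that order
in probability. The proof computes the bias conditionally on the selected
model, replaces it by an asymptotically equivalent bilinear form, factorises a
projection matrix, and finally removes the conditioning.

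We give a shorter proof. The error left by a noise-free regression differs from
the balance term by an inner product of two residual vectors. This is true in
every sample and for every set of covariates, so the way in which the set was
chosen plays no part. The orthogonality behind it is well known
\citep{robins2007} and also underlies the original proof. What we remove is the
conditioning, the asymptotic substitution and the matrix calculation around it.

One qualification is needed. The original proof relies on two conditions that
its theorem does not list, and the listed conditions alone do not imply the
conclusion. We therefore cannot prove the literal statement. We prove the full
conclusion, for all rates and all selection rules, under conditions implied by
those the original proof uses, and we disprove the statement obtained by
deleting either one.

Section~\ref{sec:review} introduces the estimator and reviews earlier
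arguments. Section~\ref{sec:main} states the bound, Section~\ref{sec:examples}
gives the counterexamples, and Section~\ref{sec:discussion} closes with a
discussion. Proofs are collected in the Appendix.

\section{Bias of outcome regression: a review}\label{sec:review}
We observe independent copies $\{(\bm{x}_i,t_i,y_i)\}_{i=1}^n$ of
$(\bm{X},T,Y)$, where $\bm{X}\in\mathbb{R}^p$ is a vector of covariates, $T$ is
a binary treatment, and $Y=TY(1)+(1-T)Y(0)$ for potential outcomes $Y(1)$ and
$Y(0)$. Both the law $P_n$ and the dimension $p$ may change with $n$. We write
$E_n$ for the average over all units and $E_{n_t}$ for the average over the
$n_t$ treated units, the latter being zero if $n_t=0$. The target is
$\tau_1=E(Y(1))$, with $Y(1)$ integrable; $E(Y(0))$ is handled by relabelling
the treatment. Two standard assumptions are in force throughout.

\begin{assumption}[No unobserved confounding]\label{as:nuc}
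$Y(1),Y(0)\ci T\mid\bm{X}$.
\end{assumption}
\begin{assumption}[Overlap]\label{as:overlap}
$\mathbb{P}(T=t\mid\bm{X})\geq p_{\min}>0$ for $t=0,1$.
\end{assumption}

\noindent Let $m_1(\bm{X})=E(Y\mid T=1,\bm{X})$ and
$a(\bm{X})=1/\mathbb{P}(T=1\mid\bm{X})$. Define vectors
$m,a,\varepsilon\in\mathbb{R}^n$ by $m_i=m_1(\bm{x}_i)$, $a_i=a(\bm{x}_i)$ and
$\varepsilon_i=t_i(y_i-m_i)$. The two assumptions give $E(m_i)=\tau_1$.

\subsection{The post-selection estimator}
Let $S\subseteq\{1,\dots,p\}$ be a possibly data-dependent set of covariates.
For $u\in\mathbb{R}^n$, regress $u$ on these covariates among the treated, and
let $Hu=H_Su\in\mathbb{R}^n$ hold the predictions for all units:
\[
(Hu)_i=\bm{x}_{S,i}'\hat\beta,\qquad
\hat\beta\in\arg\min_\beta E_n[t_i(u_i-\bm{x}_{S,i}'\beta)^2].
\]
If the minimiser is not unique we take the one of least norm, and
$H_\emptyset=0$. Then $Hu$ is linear in $u$ and depends only on its treated
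entries. The outcome regression (OR) estimator is
\[
\est=\est(S)=E_n[(Hy)_i],\qquad \Bias(\est)=E(\est)-\tau_1 .
\]
Double selection is the choice $S=X_Y\cup X_T$, where $X_Y$ and $X_T$ are
chosen as predictors of the outcome and of the treatment, for instance by lasso
\citep{tibshirani1996}.

Write $r=Hm-m$ and $q=a-Ha$ for the approximation errors of the two nuisance
functions. Since $y_i=m_i+\varepsilon_i$ for treated units,
\begin{equation}\label{eq:split}
\est=E_n[m_i]+B_n+N_n,\qquad B_n=E_n[r_i],\qquad N_n=E_n[(H\varepsilon)_i].
\end{equation}
We call $B_n$ the approximation term and $N_n$ the noise term. The balance term
and the product term are
\[
A_n=E_n[(1-t_ia_i)r_i],\qquad
D_n=E_{n_t}[q_i^2]^{1/2}\,E_{n_t}[r_i^2]^{1/2}.
\]
In the notation of \citet{moosavi2023}, $Hu$ is $\tilde P_S^Tu^T$ and its
treated entries form $P_S^Tu^T$. Thus $A_n$ and $D_n$ are exactly the left-hand
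sides of their conditions (i) and (ii).

\subsection{Covariates fixed in advance}
\citet[Section~3]{robins2007} observed that, by the normal equations, least
squares residuals weighted by any linear combination of the regressors sum to
zero. They deduced that the OR estimator is doubly robust with respect to a
linear model for the inverse propensity score. This is the device we use,
applied to the regression of $m$ with the weight $Ha$.

For series regression, bounds on the population bias by a product of two
approximation errors are also known; see \citet{newey2018} and
\citet[Theorem~3.1]{han2026}. The latter authors trace the calculation to
\citet{imbens2005} and \citet{wang2023}. The representation of $\est$ as a
weighted mean of outcomes is developed by \citet{chattopadhyay2023}.

\subsection{Covariates selected from the data}\label{sec:original}
\citet[Theorem~1]{moosavi2023} allow $S$ to be selected, and assume only rates
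in probability for $A_n$ and $D_n$. (We refer to the arXiv version throughout.)
Let $\F=\{(\bm{x}_i,t_i)\}_{i=1}^n$. Their Appendix~A.1 begins by equating
$E(\est-E_n[m_i]\mid S,\F)$ with $B_n$, and ends by appealing to uniform
integrability of the scaled conditional bias. By (\ref{eq:split}), these two
steps amount to
\begin{equation}\label{eq:tacit}
E(N_n\mid S,\F)=0
\qquad\text{and}\qquad
\{n^vB_n\}\text{ is uniformly integrable}.
\end{equation}
The first is not automatic, because $X_Y$ is computed from the outcomes. The
second is not automatic either, because rates in probability say nothing about
rare samples. A different concern, the finite sample bias that arises when
double lasso misses relevant covariates, is analysed by \citet{wuthrich2023}.

\section{A bias bound without conditioning}\label{sec:main}
We now state the theorem of \citet{moosavi2023} with all its conditions in
view, together with the inequality from which it follows.

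\begin{theorem}\label{thm:main}
For every sample and every $S$,
\begin{equation}\label{eq:key}
|B_n-A_n|\leq D_n .
\end{equation}
Suppose
\begin{enumerate}[(i)]
\item $A_n=o_{P_n}(n^{-v_1})$,
\item $D_n=o_{P_n}(n^{-v_2})$,
\end{enumerate}
and put $v=\min(v_1,v_2)$. Then $B_n=o_{P_n}(n^{-v})$, whatever the selection
rule. If, moreover,
\begin{enumerate}[(a)]
\item $N_n$ is integrable and $E(N_n)=o(n^{-v})$,
\item $\{n^vB_n\}$ is uniformly integrable,
\end{enumerate}
then
\[
\Bias(\est)=o(n^{-v}).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main} and uses none of the results
below. Conditions (a) and (b) follow from (\ref{eq:tacit}), so every case
covered by the original argument is covered here. Condition (a) asks for less
than the first part of (\ref{eq:tacit}), since the noise term need only be
centred approximately and unconditionally. The selected covariates may also be
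collinear. As the sequence $P_n$ is arbitrary, the conclusion holds uniformly
over any classes of laws in which every sequence satisfies the conditions.

Two consequences are immediate when $B_n$ and $N_n$ are integrable. First,
(\ref{eq:split}) and (\ref{eq:key}) give the finite sample bound
\[
|\Bias(\est)|\leq E|A_n|+E(D_n)+|E(N_n)|,
\]
so (b) need not be checked if (i) and (ii) hold in mean. Second, under (i) and
(ii) alone, bounded convergence applied to
$n^vB_n\mathbf{1}\{n^v|B_n|\leq1\}$ gives
\begin{equation}\label{eq:exact}
\Bias(\est)=E(N_n)+E\big(B_n\mathbf{1}\{|B_n|>n^{-v}\}\big)+o(n^{-v}).
\end{equation}
The bias is therefore $o(n^{-v})$ if and only if the sum of these two
expectations is.

It remains to say when (a) holds. Let $w_S=H_S'(1,\dots,1)'$ be the weights
implied by the regression, so that $N_n=E_n[w_{S,i}\varepsilon_i]$.

\begin{proposition}\label{prop:noise}
Suppose that $N_n$ is integrable.
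\begin{enumerate}[(1)]
\item If $S\ci\varepsilon\mid\F$, then $E(N_n)=0$.
\item Let $S$ depend on the data in any way, with values in a fixed family of
$M$ sets. Suppose that, for some $\sigma>0$,
$E(e^{\lambda\varepsilon_i}\mid\bm{x}_i,t_i)\leq e^{\lambda^2\sigma^2/2}$ for
all real $\lambda$. Let $w^0\in\mathbb{R}^n$ be any integrable function of
$\F$, and put $\rho_n^2=E(E_n[(w_{S,i}-w_i^0)^2])$. Then
\[
|E(N_n)|\leq\sigma\rho_n\sqrt{2\{1+\log(2M)\}/n}.
\]
\end{enumerate}
\end{proposition}

\noindent Part (1) applies when $X_T$ is computed from $\F$ and $X_Y$ from an
independent sample. Part (2) allows the same outcomes to be used twice. If at
most $s\geq1$ covariates are selected, then $M\leq(p+1)^s$, and (a) follows
from
\[
\sigma\rho_n\sqrt{s\log(p+1)/n}=o(n^{-v}).
\]
With $w_i^0=t_ia_i$, this is again a product rate condition, in which $\rho_n$
is the error of the implied weights as estimates of the inverse probability
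weights. The proof of part (2) is the usual maximal inequality argument for a
selected statistic; see \citet{berk2013} and \citet{russo2020} for related
uses.

\section{Counterexamples}\label{sec:examples}
This section shows that each expectation in (\ref{eq:exact}) can invalidate the
bias bound on its own.

\subsection{Designs}
In both designs $Y(0)=0$, and $T$ is a fair coin independent of
$(\bm{X},Y(1))$. Assumptions~\ref{as:nuc} and~\ref{as:overlap} therefore hold.
All variables are bounded uniformly in $n$.

\subsubsection*{Design 1: double selection by lasso}
Let $1\leq p\leq n$. The vector $\bm{X}$ equals each of the $p$ standard unit
vectors with probability $1/n$, and is zero otherwise. Independently, $Y(1)$
equals $2$ with probability $1/3$ and $-1$ with probability $2/3$. We take
$S=X_Y\cup X_T$, where $X_Y$ and $X_T$ are the supports of the minimisers of
\[
\frac12\sum_{i=1}^n t_i(y_i-\bm{x}_i'\beta)^2+\frac32\|\beta\|_1
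\qquad\text{and}\qquad
\frac12\sum_{i=1}^n (t_i-\bm{x}_i'\gamma)^2+\frac32\|\gamma\|_1 .
\]

\subsubsection*{Design 2: rare extrapolation}
Let $n\geq4$, $p=1$ and $\delta=n^{-7}$. The covariate $X$ takes the values
$\delta$, $2\delta$ and $1$ with probabilities $1-2n^{-2}$, $n^{-2}$ and
$n^{-2}$, and $Y(1)=\mathbf{1}\{X=2\delta\}$. There is no selection: $S=\{1\}$.

\subsection{Results}
\begin{proposition}\label{prop:examples}
In both designs, conditions (i) and (ii) hold for all $v_1$ and $v_2$.
\begin{enumerate}[(1)]
\item In Design 1, condition (b) holds for all $v$, and
\[
\Bias(\est)=\frac pn\Big(\frac{1}{2\sqrt e}+o(1)\Big).
\]
The bound in Proposition~\ref{prop:noise}(2) is $O(p/n)$ for a suitable $w^0$,
so its order is attained.
\item In Design 2, $N_n=0$, and $\Bias(\est)\geq n/8-n^{-2}$.
\end{enumerate}
\end{proposition}

\noindent In Design 1 the bias is of exact order $n^{-1/2}$ when
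$p=\lceil\sqrt n\,\rceil$, and it tends to a positive constant when $p=n$.
Hence (a) cannot be deleted, even for double selection by lasso in a randomised
experiment. Design 2 shows that (b) cannot be deleted, even with no noise and
no selection.

\section{Discussion}\label{sec:discussion}
The balance and product rate conditions control the approximation term of the
OR estimator through inequality (\ref{eq:key}), which involves no probability.
The original proof was already short, and the saving is correspondingly modest.
It does, however, dispense with conditioning on the selected model, which is
the step that fails for outcome-dependent selection. The effect of reusing the
outcomes is confined to the single number $E(N_n)$, which can be bounded
separately.

Our designs test the statement of the theorem and are not meant to resemble
applications. Neither has an intercept, the first has a small penalty and rare
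categories, and the second is nearly singular in most samples. The theorem
excludes none of these features. Corollary~1 of \citet{moosavi2023} imposes
further sparsity and regularity conditions, and we neither prove nor refute it.
To derive it from the theorem, one would have to verify (a) and (b) under those
conditions.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The vector $Ha$ is a linear combination of the selected covariates, so the
normal equations for the regression of $m$ give $E_n[t_i(Ha)_ir_i]=0$. Hence,
by the Cauchy--Schwarz inequality and $n_t\leq n$,
\[
|B_n-A_n|=|E_n[t_ia_ir_i]|=|E_n[t_iq_ir_i]|\leq D_n .
\]
By (i) and (ii), $n^vB_n$ tends to zero in probability, and under (b) also in
mean. Taking expectations in (\ref{eq:split}) and using (a) gives
$\Bias(\est)=E(B_n)+E(N_n)=o(n^{-v})$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}
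Given $\F$, the errors $\varepsilon_i$ are independent with mean zero.

(1) The vector $w_S$ is a function of $(S,\F)$, and
$E(\varepsilon_i\mid S,\F)=E(\varepsilon_i\mid\F)=0$. Thus
$E(N_n\mid S,\F)=0$.

(2) We may assume $\rho_n<\infty$. For each set $J$ in the family, put
$d_J=w_J-w^0$ and $Z_J=d_J'\varepsilon/\|d_J\|_2$, with $Z_J=0$ if $d_J=0$.
Since $d_J$ is a function of $\F$, conditional independence gives
$E(e^{\lambda Z_J})\leq e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Markov's
inequality, optimised over $\lambda$, gives
$\mathbb{P}(Z_J^2>z)\leq2e^{-z/(2\sigma^2)}$. By the union bound,
\[
E(Z_S^2)\leq E\big(\max_J Z_J^2\big)
\leq\int_0^\infty\min\big\{1,2Me^{-z/(2\sigma^2)}\big\}\,dz
=2\sigma^2\{1+\log(2M)\}.
\]
Now $N_n=E_n[w_i^0\varepsilon_i]+n^{-1}\|d_S\|_2Z_S$. The first term is
integrable, because $E(|\varepsilon_i|\mid\F)\leq\sigma$, and it has mean zero.
The Cauchy--Schwarz inequality and $E\|d_S\|_2^2=n\rho_n^2$ bound the mean of
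the second term as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}
\emph{Design 1.} Here $m=0$ and $\tau_1=0$. Therefore $r=0$ and
$A_n=B_n=D_n=0$ in every sample, which gives (i), (ii) and (b).

Say that unit $i$ lies in cell $j$ if $x_{ij}=1$. Let cell $j$ contain $L_j$
units, of which $K_j$ are treated. The cells are disjoint, so both lasso
criteria separate over coordinates, and
\[
j\in X_Y\iff\Big|\sum_i t_ix_{ij}y_i\Big|>\frac32,
\qquad
j\in X_T\iff K_j>\frac32 .
\]
Let $S_0=\{j:K_j\geq1\}$. Then $S$ is obtained from $S_0$ by removing the cells
with exactly one treated unit in which that unit has outcome $-1$. Least
squares predicts the mean treated outcome in each selected cell, and zero
elsewhere. Removing such a cell thus raises its prediction from $-1$ to $0$,
and $\est(S)-\est(S_0)$ is the proportion of units lying in removed cells.

The estimator $\est(S_0)$ is bounded and has mean zero, because $S_0$ is a
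function of $\F$. By exchangeability, the bias is therefore the probability
that unit~1 lies in a removed cell. Unit~1 lies in some cell with probability
$p/n$ and is treated with probability $1/2$. Each other unit is, independently,
a treated member of the same cell with probability $1/(2n)$. Hence
\[
\Bias(\est)=\frac pn\cdot\frac23
\left\{\frac12\Big(1-\frac1{2n}\Big)^{n-1}
+\frac12\cdot\frac{n-1}{2n}\Big(1-\frac1{2n}\Big)^{n-2}\right\},
\]
and the expression in braces tends to $\frac34e^{-1/2}$.

In Proposition~\ref{prop:noise}(2), take $w^0=w_{S_0}$ and $M=2^p$. We may take
$\sigma=3/2$ by Hoeffding's lemma, which states that a centred variable $\xi$
confined to an interval of length $\ell$ satisfies
$E(e^{\lambda\xi})\leq e^{\lambda^2\ell^2/8}$. The vectors $w_S$ and $w_{S_0}$
differ only at the treated unit of each removed cell $j$, where they differ by
$L_j$. As $L_j$ is binomial with parameters $n$ and $1/n$, we have
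$E(L_j^2)\leq2$. Thus $\rho_n^2\leq2p/n$, and the bound is $O(p/n)$.

\medskip
\noindent\emph{Design 2.} Here $\varepsilon=0$, so $N_n=0$, and
$\tau_1=n^{-2}$. With probability at least $1-1/n$, no unit has $x_i=2\delta$.
In that case $m=0$ and $A_n=D_n=0$, which gives (i) and (ii).

The estimator is zero if $n_t=0$, and otherwise
\[
\est=E_n[x_i]\,\frac{\sum_i t_ix_iy_i}{\sum_i t_ix_i^2}\geq0 .
\]
Consider the event that $(x_1,t_1)=(2\delta,1)$, $(x_2,t_2)=(1,0)$ and
$x_3=\dots=x_n=\delta$. Its probability is
\[
\tfrac14n^{-4}(1-2n^{-2})^{n-2}\geq\tfrac14n^{-4}(1-2/n)\geq\tfrac18n^{-4},
\]
and on this event
\[
\est\geq\frac1n\cdot\frac{2\delta}{(n+2)\delta^2}\geq\frac1{n^2\delta}=n^5 .
\]
Hence $E(\est)\geq n/8$. \qed

\begin{thebibliography}{99}

\bibitem[Belloni et~al.(2014)]{belloni2014}
Belloni, A., Chernozhukov, V. and Hansen, C. (2014).
Inference on treatment effects after selection among high-dimensional controls.
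\emph{Review of Economic Studies} 81, 608--650.

\bibitem[Berk et~al.(2013)]{berk2013}
Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013).
Valid post-selection inference.
\emph{Annals of Statistics} 41, 802--837.

\bibitem[Chattopadhyay and Zubizarreta(2023)]{chattopadhyay2023}
Chattopadhyay, A. and Zubizarreta, J.~R. (2023).
On the implied weights of linear regression for causal inference.
\emph{Biometrika} 110, 615--629.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C.,
Newey, W. and Robins, J. (2018).
Double/debiased machine learning for treatment and structural parameters.
\emph{Econometrics Journal} 21, C1--C68.

\bibitem[Farrell(2015)]{farrell2015}
Farrell, M.~H. (2015).
Robust inference on average treatment effects with possibly more covariates
than observations.
\emph{Journal of Econometrics} 189, 1--23.

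\bibitem[Han and Ding(2026)]{han2026}
Han, F. and Ding, P. (2026).
Imputation is all you need: double robustness, semiparametric efficiency, and
automatic covariate balance for estimating the average treatment effect.
arXiv:2609.38692.

\bibitem[Imbens et~al.(2005)]{imbens2005}
Imbens, G.~W., Newey, W.~K. and Ridder, G. (2005).
Mean-square-error calculations for average treatment effects.
Working paper.

\bibitem[Leeb and P\"otscher(2005)]{leeb2005}
Leeb, H. and P\"otscher, B.~M. (2005).
Model selection and inference: facts and fiction.
\emph{Econometric Theory} 21, 21--59.

\bibitem[Moosavi et~al.(2023)]{moosavi2023}
Moosavi, N., H\"aggstr\"om, J. and de~Luna, X. (2023).
The costs and benefits of uniformly valid causal inference with
high-dimensional nuisance parameters.
\emph{Statistical Science} 38, 1--12. arXiv:2105.02071.

\bibitem[Newey and Robins(2018)]{newey2018}
Newey, W.~K. and Robins, J. (2018).
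Cross-fitting and fast remainder rates for semiparametric estimation.
arXiv:1801.09138.

\bibitem[Robins et~al.(2007)]{robins2007}
Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007).
Comment: Performance of double-robust estimators when ``inverse probability''
weights are highly variable.
\emph{Statistical Science} 22, 544--559.

\bibitem[Russo and Zou(2020)]{russo2020}
Russo, D. and Zou, J. (2020).
How much does your data exploration overfit? Controlling bias via information
usage.
\emph{IEEE Transactions on Information Theory} 66, 302--323.

\bibitem[Tibshirani(1996)]{tibshirani1996}
Tibshirani, R. (1996).
Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B} 58, 267--288.

\bibitem[Wang et~al.(2023)]{wang2023}
Wang, R., Su, M. and Wang, Q. (2023).
Distributed nonparametric regression imputation for missing response problems
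with large-scale data.
\emph{Journal of Machine Learning Research} 24.

\bibitem[W\"uthrich and Zhu(2023)]{wuthrich2023}
W\"uthrich, K. and Zhu, Y. (2023).
Omitted variable bias of lasso-based inference methods: a finite sample
analysis.
\emph{Review of Economics and Statistics} 105, 982--997.

\end{thebibliography}
\end{document}
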